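\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal A}\newcommand{\cF}{\mathcal F}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bJ}{\mathbf J}
\newcommand{\sI}{\mathsf I}\newcommand{\sR}{\mathsf R}\newcommand{\sD}{\mathsf D}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vecop}{vec}\DeclareMathOperator{\re}{Re}
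\DeclareMathOperator{\Lip}{Lip}

\title{Quantum Semidefinite Programming without Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum splitting and interior point methods for semidefinite programming (SDP) read out their iterates by tomography, and quantum multiplicative weights methods search through the constraints. Their costs grow as a power of the number $m$ of constraints. We give a quantum solver that does neither. It stores the unknown $n\times n$ matrix as a mean over a few quantum particles and lowers their energy by measurements. For trace-bounded SDPs with Euclidean feasibility error, it uses $\tO(\sqrt n)$ gates and queries to a block-encoding of the stacked constraint matrices, which is optimal. If the symmetric data are also block-encoded in vectorized form, the cost is polylogarithmic in both $n$ and $m$. For nuclear norm problems the vectorized form alone gives polylogarithmic cost, even for $m=n^2$. All bounds are polynomial in the normalization, the radius and the inverse accuracy. The polylogarithmic cases are BQP-complete. For the semidefinite cone, vectorized access alone requires $\Omega(n^{1/4})$ queries.
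\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_m$ be real $n\times n$ matrices, let $b\in\R^m$, and put $\cA(X)=(\av{A_i,X})_{i\le m}$. For symmetric $A_i$ and $C$, we consider the primal-dual pair
\begin{equation}\label{sdp}
\min\{\av{C,X}:\cA(X)=b,\ X\succeq0\},\qquad
\max\{b^\top y:\cA^*(y)\preceq C\}.
\end{equation}
We solve it through the first of the two regularized problems
\begin{align}
\min_{X\succeq0}\ &f(X)=\|\cA(X)-b\|^2+\lambda\Tr X,\tag{P}\label{P}\\
\min_{Z\in\R^{n\times n}}\ &f(Z)=\|\cA(Z)-b\|^2+\lambda\|Z\|_*,\tag{N}\label{N}
\end{align}
where $0<\lambda\le1$. In \eqref{N} the $A_i$ need not be symmetric. It is the semidefinite-representable problem underlying matrix completion and low-rank recovery~\cite{RFP}.

Large instances are usually solved by operator splitting, in particular by the alternating direction method of multipliers (ADMM)~\cite{WGY}. Classical solvers for sparse data can be sublinear in the input size~\cite{BDGV}, but they remain polynomial in $n$ and $m$.

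Quantum multiplicative weights methods (QMWU)~\cite{BS,BKL,vAG} attain dimension dependence $\tO(\sqrt m+\sqrt n)$, and $\tO(\sqrt m)$ when the matrices are supplied as purified quantum states. The factor $\sqrt m$ is necessary when each constraint is normalized and checked separately. Quantum interior point methods (QIPM)~\cite{KP,ANTZ} treat $\cA$ as one linear map and reconstruct each Newton step by tomography. Some structured Goemans--Williamson relaxations admit exponential speedups after most of their constraints are dropped~\cite{Yuan}.

Our starting point is the quantum ADMM (QADMM) of Nie, An and Wen~\cite{NAW}. They observe that both halves of an ADMM step suit a quantum computer. One is a linear system in $\cA$, and the other can be made a polynomial spectral transformation. Nevertheless, their bound is $\tO(m+n^2)$ times a polynomial in the other parameters, because every iterate is reconstructed and written to quantum random access memory (QRAM). They name the QRAM requirement as their main limitation. If the reconstruction is simply omitted, each step uses several copies of the preceding iterate, and the cost is exponential in the number of steps. The same obstacle appears in other nonlinear quantum iterations~\cite{RSW,SGTN}. This raises the question of whether SDP, like the linear system problem~\cite{HHL}, admits a solver that never pays for the size of its variables.

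\subsection{Our Contributions}
We answer this question for solutions of bounded trace or nuclear norm.

\medskip\noindent
1. \emph{SDP with polylogarithmic dependence on $m$.} Given a block-encoding of $\sum_i|i\rangle\otimes A_i$, we solve \eqref{P} and \eqref{sdp} at cost $\tO(\sqrt n)$. If the $m\times n^2$ matrix of $\cA$ is also block-encoded, the cost is $\poly\log(nm)$. The algorithm needs no QRAM beyond what the input oracles may use, and no bound on a condition number.

\medskip\noindent
2. \emph{Nuclear norm problems with an arbitrary block-encoded map.} We solve \eqref{N} at cost $\poly\log(nm)$ using only the $m\times n^2$ matrix of $\cA$, which is the matrix in the linear step of QADMM. The proximal operator is never applied. It arises as a commutator with a Hamiltonian built from the symmetric group.

\medskip\noindent
3. \emph{Lower bounds.} The factor $\sqrt n$ is optimal, and both polylogarithmic cases are BQP-complete. With the access that suffices for \eqref{N}, problem \eqref{P} needs $\Omega(n^{1/4})$ queries.

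\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Dependence on $n,m$ & Iterates\\
\midrule
QIPM~\cite{ANTZ}, $m=\mathcal O(n^2)$ & $\tO(n^{3.5})$ & tomography, QRAM\\
QADMM~\cite{NAW} & $\tO(m+n^2)$ & tomography, QRAM\\
QMWU~\cite{vAG}, operator input & $\tO(\sqrt m+\sqrt n)$ & sparse classical dual\\
QMWU~\cite{BKL,vAG}, state input & $\tO(\sqrt m)$ & sparse classical dual\\
This work, \eqref{P}, column access & $\tO(\sqrt n)$ & quantum\\
This work, \eqref{P}, both accesses & $\poly\log(nm)$ & quantum\\
This work, \eqref{N}, vectorized access & $\poly\log(nm)$ & quantum\\
\bottomrule
\end{tabular}
\caption{Dimension dependence, with polynomial factors in all other parameters omitted. The models differ. QMWU normalizes each constraint and bounds the largest violation. We normalize the whole map and bound the Euclidean violation. QADMM assumes a Frobenius radius and returns explicit matrices. We assume a trace or nuclear norm bound and return quantum access to the solution.}
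\end{table}

To our knowledge, no earlier general SDP solver has cost polylogarithmic in $m$. Several ingredients come from elsewhere. Lowering energy by filtered local moves goes back to quantum Metropolis sampling~\cite{Temme}; see also~\cite{DCL}. The closest precursor of our descent procedure is the algorithm of Chen, Huang, Preskill and Zhou for local minima of Hamiltonians~\cite{CHPZ}. Our optimality proof for \eqref{P} is a many-particle form of the Frank--Wolfe gap inequality~\cite{Hazan}. A bosonic interpretation of SDP, with classically updated multipliers, appears in~\cite{MLW}. The central new step is to construct small Hamiltonians whose local minima encode global optima, however entangled the particles are.

\subsection{Organization}
Section~\ref{s:pre} fixes the input and output models. Section~\ref{s:alg} gives the algorithm and the two Hamiltonians. Section~\ref{s:cx} states the optimality, complexity and lower bound theorems, and Section~\ref{s:con} concludes. Proofs are in the appendices.

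\subsection{Notations}
The norm $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on operators. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $f^\star$ for the optimal value, and $\tO$ hides polylogarithmic factors in all parameters.

A \emph{column} on a space $\cF$ is an operator $J=\sum_i|i\rangle\otimes J_i$ with each $J_i$ acting on $\cF$. Thus $J^\dagger J=\sum_iJ_i^\dagger J_i$. Identity factors are suppressed, so a vector $b$ also denotes the column $b\otimes I$. For a Hamiltonian $H$, the spectral projector onto $(-\infty,E]$ is $\Pi_E$, and its range is $\cF_{\le E}$. For a random unit vector $\psi$, we put $\av O=\E\av{\psi,O\psi}$, componentwise if $O$ is a column.

\section{Preliminaries}\label{s:pre}
\subsection{Block-encodings of the data}
A unitary block-encodes $T$ with normalization $\alpha$ if its upper left block is $T/\alpha$. A query is one use of this unitary or its inverse, possibly controlled. We assume that the input oracles are exact and act on $\poly\log(nm)$ qubits. The vector $b$ is always block-encoded. We distinguish two forms of access to $\cA$.
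\begin{itemize}
\item \emph{Vectorized access} block-encodes the $m\times n^2$ matrix $\bA$ with $\bA\vecop X=\cA(X)$.
\item \emph{Column access} block-encodes $\bB=\sum_i|i\rangle\otimes B_i$, where the $B_i$ are real and $(B_i+B_i^\top)/2=A_i$. It is \emph{symmetric} if $B_i=A_i$.
\end{itemize}
The parameter $\alpha\ge1$ bounds all normalizations in use.

Efficiently computable entry masks and subsampled orthogonal transforms have vectorized access with constant normalization, even for $m=\Theta(n^2)$. The $n$ diagonal constraints have both kinds of access with constant normalization. This persists under an efficient orthogonal change of basis, and under recombination of the constraints by a matrix with a constant-normalization block-encoding. Column access implies $\sum_i\|A_i\|_F^2\le\alpha^2n$. For unstructured data in QRAM with $\|A_i\|_F\le1$, as in~\cite{NAW}, the general bound is only $\alpha=\mathcal O(\sqrt m+\|b\|)$. As with linear systems, an exponential speedup therefore needs a well-normalized encoding.

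\subsection{Output}
We say that we have \emph{access to a matrix $\bar X$ at cost $T$} if $\av{W,\bar X}$ can be estimated to error $\eta$, with probability $2/3$, using $T\poly(1/\eta)$ gates and queries. For \eqref{P}, $W$ is any real symmetric matrix block-encoded with normalization one. For \eqref{N}, it is any real matrix for which $\vecop W$ is so encoded. The matrix $\bar X$ does not depend on $W$.

\subsection{Singular value transformation}
\begin{proposition}[\cite{GSLW}]\label{qsvt}
Block-encodings are closed under adjoints, products and linear combinations, with normalizations multiplying and adding. A real polynomial of degree $d$, bounded by $1/2$ on $[-1,1]$, can be applied to a block-encoded Hermitian contraction with $\mathcal O(d)$ queries. If the polynomial is even or odd, it can be applied to the singular values of any block-encoded contraction. An input error $\zeta$ causes output error $\mathcal O(d\sqrt\zeta)$. There is an odd polynomial of degree $\mathcal O(\gamma^{-1}\log(1/\zeta))$, bounded by one on $[-1,1]$, that is $\zeta$-close to the sign function for $\gamma\le|x|\le1$. An isometry block-encoded with constant normalization can be applied with a constant number of queries.
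\end{proposition}

\subsection{Jucys--Murphy elements}
Let $s_{ij}$ exchange registers $i$ and $j$, and put $Y_j=t^{-1}\sum_{i<j}s_{ij}$ for a scale $t>0$.
\begin{proposition}[\cite{Jucys,OV}]\label{jm}
The Hermitian operators $Y_j$ commute. Every symmetric polynomial in $Y_1,\dots,Y_k$ commutes with all permutations of the first $k$ registers. For $s=s_{k,k+1}$,
\begin{equation}\label{hecke}
Y_{k+1}s-sY_k=1/t.
\end{equation}
\end{proposition}

\section{Quantum particle descent for SDP}\label{s:alg}
After dividing the data by $\alpha$ and dividing $\lambda,\eps$ by $\alpha^2$, we may assume that all input normalizations are one. Then $f^\star\le f(0)\le1$, so a minimizer has nuclear norm at most $1/\lambda$.

\subsection{Descent framework}
Let $H\succeq0$ act on a finite-dimensional space $\cF$. Let $\bJ$ be a column of \emph{moves}, and let $\psi_0$ be a preparable state with mean energy at most $E_0$, where $E_0\ge1$. We seek a state of nearly definite energy that no move can send to a lower energy.

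\begin{definition}
A random pair $(E,\psi)$, with $E\le10E_0$ and $\psi$ a unit vector in $\cF_{\le10E_0}$, is \emph{$\delta$-stable} if
\begin{equation}\label{stable}
\E\|(H-E)\psi\|^2\le\delta^2,\qquad
\E\bigl(\|\Pi_E\psi\|^2+\|\Pi_E\bJ\psi\|^2\bigr)\le\delta^2.
\end{equation}
\end{definition}

For $0<\delta\le1$, set
\[
\gamma=\delta/10,\qquad \ell_0=2E_0+\gamma,\qquad T=\lceil2\ell_0/\gamma\rceil,\qquad \delta'=\delta/(20E_0\sqrt T).
\]
Let $p_x:\R\to[0,1]$ equal one on $(-\infty,x]$ and zero on $[x+\gamma,\infty)$. Let $\theta:\R\to[-\pi/2,\pi/2]$ be odd and equal $\pi/2$ on $[\delta',\infty)$. Let $\bJ'$ be the column $\bJ$ with the identity appended as an extra move.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: quantum particle descent}

Prepare $\psi_0$ and measure with Kraus operators $p_{2E_0}(H)$ and $\sqrt{I-p_{2E_0}(H)^2}$. Restart on the second outcome. Set $\ell=\ell_0$ and repeat at most $T$ times:
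\begin{enumerate}
\item Put $P=p_\ell(H)$, $Q=p_{\ell-4\gamma}(H)$ and $K=Q\bJ'P$.
\item Measure with Kraus operators $\sin\theta(K)$, the singular value transform of $K$, and $\cos\theta(|K|)$, where $|K|=\sqrt{K^\dagger K}$.
\item On the first outcome (a \emph{jump}), measure and discard the move label and set $\ell\leftarrow\ell-3\gamma$.
\item On the second outcome, measure with $P$ and $\sqrt{I-P^2}$. On outcome $P$, stop and output $E=\ell-4\gamma$ and the current state. Otherwise (a \emph{slip}) set $\ell\leftarrow\ell+\gamma$.
\end{enumerate}
Restart if there is no output after $T$ rounds.
\end{minipage}}
\end{center}

\begin{lemma}\label{descent}
The output of Algorithm 1 is $\delta$-stable. Suppose that $H$ and $\bJ$ have normalizations $\Lambda\ge E_0$ and $\beta\ge1$. For suitable $p_x$ and $\theta$, the output can be prepared to trace distance $\zeta$ with $\tO(\beta)\poly(\Lambda,1/\delta,\log(1/\zeta))$ queries.
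\end{lemma}
The linear dependence on $\beta$ is what gives the optimal factor $\sqrt n$.

\subsection{Hamiltonian for the semidefinite cone}\label{s:psd}
A particle in state $u\in\C^n$ represents a contribution $uu^\dagger/t$ to $X$. Let
\[
\cF=\bigoplus_{k=0}^M(\C^n)^{\otimes k},\qquad M=\lfloor10t/\lambda\rfloor+1.
\]
Let $N$ be the particle number, and let $\bB^{(s)}$ apply $\bB$ to particle $s$. Define
\begin{equation}\label{HP}
r=\frac1t\sum_{s\le N}\bB^{(s)}-b,\qquad H=t\,r^\dagger r+\lambda N.
\end{equation}
We start in the vacuum and take $E_0=t$. The matrix $\bar X$ represented by the output is the real part of $t^{-1}$ times the expected sum of the one-particle density matrices. Hence
\begin{equation}\label{mean}
\bar X\succeq0,\qquad\Tr\bar X=\av N/t,\qquad\cA(\bar X)-b=\re\av r.
\end{equation}

There are three kinds of moves. \emph{Removal} $\sR_{s,j}$ applies $\langle j|$ to particle $s$ and deletes it, and is zero if there are fewer than $s$ particles. \emph{Insertion} and \emph{gradient insertion} append a particle:
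\[
\sI_u\xi=\xi\otimes u,\qquad\sD_u\xi=\sum_i(r_i\xi)\otimes A_iu.
\]
Both are zero on the sector $N=M$. With column access we use all $\sR_{s,j}$ and all $\sI_{e_j}$. The insertions form a column of norm $\sqrt n$.

With symmetric column access and vectorized access, we replace $\sI_{e_j}$ by $\sD_{e_j}$. The column $\sum_j|j\rangle\otimes\sD_{e_j}$ is $\bA^\top r$, with one matrix index serving as the label and the other as the new particle. Its normalization does not depend on $n$.

\subsection{Hamiltonian for the nuclear norm}\label{s:nuc}
Now each particle has a row register and a column register, and the particles are bosons:
\[
\cF=\bigoplus_{k=0}^M\mathrm{Sym}^k(\C^n\otimes\C^n).
\]
The column $z:\cF\to(\C^n\otimes\C^n)\otimes\cF$ acts on the $k$-particle sector by multiplying by $\sqrt{k/t}$ and regarding the last particle as the label. Its components are the usual annihilation operators divided by $\sqrt t$. The represented matrix is given by $\vecop\bar Z=\re\av z$.

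Let $Y_j$ be the Jucys--Murphy elements of the \emph{row} registers. For a smoothing parameter $0<\mu\le1$, put $\nu=\lambda/2$ and
\begin{equation}\label{HN}
w(x)=\frac{\nu}{\sqrt{\max(x,\mu^2)}},\qquad
h=\sum_{j\le N}w(Y_j),\qquad r=\bA z-b,\qquad H=t\,r^\dagger r+h.
\end{equation}
On the finite spectra involved, $w$ agrees with a polynomial, so $h$ preserves $\cF$ by Proposition~\ref{jm}. We take $M=2\lceil1600t/\nu^2\rceil$, start in the vacuum with $E_0=t$, and use only the moves $\bJ=z$.

Given an additional row register, let $Y$ be $t^{-1}$ times the sum of its swaps with the row registers of the particles. Removing the last particle removes one term of $h$, so
\begin{equation}\label{comm}
zh-hz=w(Y)z.
\end{equation}
This is the counterpart of the matrix identity
\[
w(ZZ^\dagger)Z=(\nu/\mu)\bigl(Z-\mathrm{prox}_{\mu\|\cdot\|_*}(Z)\bigr).
\]
The next lemma justifies treating $Y$ as $ZZ^\dagger$. It holds for every state, and its error does not depend on $n$.

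\begin{lemma}\label{spectral}
Let $\varphi:\R\to\R$ be bounded and Lipschitz. For all unit vectors $u\in\C^n$ and $\psi\in\cF$,
\[
\Bigl|\,\|(\langle u|\otimes I)\varphi(Y)z\psi\|^2-\av{u\otimes\psi,\,Y\varphi(Y)^2(u\otimes\psi)}\Bigr|
\le\frac{2M}{t^2}\|\varphi\|_\infty\Lip(\varphi),
\]
where $\langle u|$ acts on the row register of the label.
\end{lemma}

\section{Complexity analysis}\label{s:cx}
\subsection{Optimality of stable states}
The following results use the normalized data of Section~\ref{s:alg}, and $0<\eps\le1$.

\begin{theorem}\label{optP}
In Section~\ref{s:psd}, take $t=\lceil44/(\lambda\eps)\rceil$ and $\delta=1/t$. For either set of moves, every $\delta$-stable pair satisfies
\[
f^\star\le f(\bar X)\le\av H/t\le f^\star+\eps.
\]
\end{theorem}

\begin{theorem}\label{optN}
In Section~\ref{s:nuc}, one can choose $1/\mu,t,1/\delta\le\poly(1/\lambda,1/\eps)$ so that every $\delta$-stable pair has the following properties. There is a real matrix $Z'$ with $\|Z'-\bar Z\|_F\le\eps$ and $f(Z')\le f^\star+\eps$. The observable $\widehat f=r^\dagger r+2z^\dagger w(Y)z$ satisfies $|\av{\widehat f}-f^\star|\le\eps/2$.
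\end{theorem}

\subsection{Complexity of quantum particle descent}
\begin{theorem}[main theorem]\label{main}
There is a polynomial $p=p(\alpha,1/\lambda,1/\eps,\log(nm))$ with the following properties.
\begin{enumerate}
\item For \eqref{P} with column access, one obtains access at cost $\sqrt n\,p$ to a matrix $\bar X\succeq0$ with $f(\bar X)\le f^\star+\eps$.
\item For \eqref{P} with symmetric column access and vectorized access, the cost is $p$.
\item For \eqref{N} with vectorized access, one obtains access at cost $p$ to a matrix within Frobenius distance $\eps$ of an $\eps$-optimal matrix.
\end{enumerate}
In each case $f^\star$ can be estimated to error $\eps$, with probability $2/3$, at the same cost and with at most $p$ qubits.
\end{theorem}

\begin{corollary}\label{corsdp}
Suppose that \eqref{sdp} has optimal solutions with equal objective values and with $\Tr X^\star,\|y^\star\|\le R$, where $R\ge1$. Suppose that $C$ is given in the same forms as the constraints. Then one obtains access to $\bar X\succeq0$ with
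\[
|\av{C,\bar X}-\av{C,X^\star}|\le\eps,\qquad\|\cA(\bar X)-b\|\le\eps.
\]
The cost is $\sqrt n\,\poly(\alpha,R,1/\eps,\log(nm))$ with column access. The factor $\sqrt n$ is absent with symmetric column access and vectorized access.
\end{corollary}
The dual radius here is Euclidean. It can be smaller by a factor $\sqrt m$ than the $\ell_1$ radius used in~\cite{NAW,vAG}.

\subsection{Lower bounds}
\begin{theorem}\label{lower}
The following hold for estimating $f^\star$, already when $\alpha$, $\lambda$ and $\eps$ are constants.
\begin{enumerate}
\item Problem \eqref{P} with only symmetric column access needs $\Omega(\sqrt n)$ quantum queries.
\item Problem \eqref{P} with only vectorized access needs $\Omega(n^{1/4})$ quantum queries.
\item When the oracles are given as circuits, the promise problems in parts 2 and 3 of Theorem~\ref{main} are BQP-complete.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{s:con}
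For solutions of bounded trace or nuclear norm, a block-encoded constraint map can be used without reconstructing iterates and without searching through constraints. Convexity makes every stable state of a small particle system nearly optimal, so no particular sequence of iterates has to be followed.

The polynomials have large degree, and we have not optimized them. The trace can exceed the Frobenius norm by a factor $\sqrt n$, so our bounds do not cover every instance considered in~\cite{NAW}. It remains open whether tomography can be avoided in that regime. The exact dependence on $n$ in part 2 of Theorem~\ref{lower} is also open.

\appendix
\section{Analysis of the descent framework}
\begin{proof}[Proof of Lemma~\ref{descent}]
\emph{Invariant.} At the start of each round the state $\xi$ lies in $\cF_{\le\ell}$. This holds after the initial measurement, which succeeds with probability at least $1/2$ by Markov's inequality. A jump lands in the range of $K$, hence in $\cF_{\le\ell-3\gamma}$ once the label is measured. The operator $K^\dagger K$ is supported on $\cF_{\le\ell+\gamma}$, so $c=\cos\theta(|K|)$ preserves this space. The invariant therefore survives a slip, and an output state lies in $\cF_{\le\ell+\gamma}$. Since $H\succeq0$, we always have $\ell\ge0$.

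\emph{Termination.} We have $P\xi=\xi$ and $0\preceq c\preceq I$. Thus in each round
\[
\Pr(\text{slip})=\|\sqrt{I-P^2}\,(I-c)\xi\|^2\le\av{\xi,(I-c^2)\xi}=\Pr(\text{jump}).
\]
Let $U$ and $V$ count the jumps and slips of one attempt, conditioned on successful initialization. Then $\E V\le\E U$, and $3U-V\le\ell_0/\gamma$ because $\ell\ge0$. Consequently
\[
\E(U+V)\le\E(3U-V)\le\ell_0/\gamma.
\]
The attempt stops within $T$ rounds with probability at least $1/2$. In every round $\ell+\gamma\le3\ell_0+\gamma\le10E_0$, which gives the required energy bounds.

\emph{Stability.} The unnormalized output of a round is $Pc\xi$, and
\[
\|Q\bJ'Pc\xi\|=\|Kc\xi\|\le\delta'.
\]
Sum the squares over the rounds and condition on stopping. Since $Q^2\succeq\Pi_E$,
\[
\E\bigl(\|\Pi_E\psi\|^2+\|\Pi_E\bJ\psi\|^2\bigr)\le2T\delta'^2=\frac{\delta^2}{200E_0^2}.
\]
Also $\psi\in\cF_{\le E+5\gamma}$, so
\[
\|(H-E)\psi\|^2\le25\gamma^2+(10E_0)^2\|\Pi_E\psi\|^2.
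\]
The expectation is at most $\delta^2/4+\delta^2/2$. This proves \eqref{stable}.

\emph{Implementation.} Rescale the sign polynomial of Proposition~\ref{qsvt} to the required interval. Let $\sigma_a$ equal this polynomial on $(-a,a)$ and equal the sign function elsewhere. Choose
\[
\theta=\tfrac\pi2\sigma_{\delta'},\qquad
p_x(y)=\cos\bigl(\tfrac\pi4[1+\sigma_{\gamma/2}(y-x-\gamma/2)]\bigr).
\]
Every Kraus operator is a sine or cosine of such a function. Truncating the Taylor series approximates it by a polynomial of degree $\tO(\Lambda/\gamma)$ in $H$, or of degree $\tO(\beta/\delta')$ and the correct parity in $K$. The dependence on the approximation error is polylogarithmic. The two Kraus operators of a measurement form an isometry, which is thereby block-encoded with constant normalization and can be applied. After $\mathcal O(\log(1/\zeta))$ attempts, the probability of having no output is at most $\zeta/2$. The total number of queries is $\tO(T\beta\Lambda/(\gamma\delta'))$.
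\end{proof}

\section{Optimality for the semidefinite cone}
\begin{proof}[Proof of Theorem~\ref{optP}]
By \eqref{mean} and $\|\av r\|^2\le\av{r^\dagger r}$, we have $f(\bar X)\le\av H/t$. It remains to bound $\av H$.

The operator $H$ commutes with $N$, and $H\succeq\lambda N$. Hence $\psi$ is supported on $N\le10t/\lambda<M$, and the cutoff does not affect insertions. We will use $M\le11t/\lambda$ and
\begin{equation}\label{neg}
H-E\succeq-10t\,\Pi_E.
\end{equation}

\emph{Removal.} Let $\sR$ be the column of removals, so that $\sR^\dagger\sR=N$. By \eqref{stable} and \eqref{neg},
\[
\av{\sR^\dagger H\sR-NH}=\av{\sR^\dagger(H-E)\sR}-\av{N(H-E)}\ge-10t\delta^2-M\delta.
\]
Removing particle $s$ replaces $r$ by $r-\bB^{(s)}/t$ and $N$ by $N-1$. Since $\sum_s\bB^{(s)}=t(r+b)$,
\[
\av{\sR^\dagger H\sR-NH}
=-\lambda\av N-2t\av{r^\dagger r}-2t\re\av{b,\av r}+\frac1t\Bigl\langle\sum_{s\le N}\bB^{(s)\dagger}\bB^{(s)}\Bigr\rangle.
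\]
The last term is at most $M/t$. With $\delta=1/t$, this gives
\begin{equation}\label{rem}
\lambda\av N/t+2\av{r^\dagger r}+2\re\av{b,\av r}\le\frac{32}{\lambda t}.
\end{equation}

\emph{Insertion.} Fix a real unit vector $u$. Expanding \eqref{HP}, for $\xi$ supported on $N<M$,
\begin{equation}\label{ins}
H(\xi\otimes u)=(H+\lambda)\xi\otimes u+\sum_i\bigl(r_i^\dagger\xi\otimes B_iu+r_i\xi\otimes B_i^\top u\bigr)+\frac1t\,\xi\otimes\bB^\dagger\bB u.
\end{equation}
We claim that
\begin{equation}\label{claim}
\av{\sI_u^\dagger(H-E)\sI_u}\ge-10/t.
\end{equation}
If the moves include the $\sI_{e_j}$, Cauchy--Schwarz gives $\|\Pi_E\sI_u\psi\|^2\le\sum_j\|\Pi_E\sI_{e_j}\psi\|^2$. Then \eqref{claim} follows from \eqref{stable} and \eqref{neg}.

With gradient insertions, the same argument gives $\E\|\Pi_E\sD_u\psi\|^2\le\delta^2$. In this case $B_i=A_i$ and $r_i^\dagger=r_i$, so \eqref{ins} becomes
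\[
(H-E-\lambda)\sI_u\psi=\sI_u(H-E)\psi+2\sD_u\psi+t^{-1}\psi\otimes\bB^\dagger\bB u.
\]
Apply the inequality $x\ge-(x-\lambda)^2/(4\lambda)$ to the nonpositive spectrum of $H-E$. We obtain
\[
\av{\sI_u^\dagger(H-E)\sI_u}\ge-\frac{\E\|\Pi_E(H-E-\lambda)\sI_u\psi\|^2}{4\lambda}
\ge-\frac{3(\delta^2+4\delta^2+t^{-2})}{4\lambda}.
\]
Since $\lambda t\ge1$, this proves \eqref{claim} in the second case too.

By \eqref{ins}, the left side of \eqref{claim} equals
\[
\av{H-E}+\lambda+2\re\av{\cA(uu^\top),\av r}+\|\bB u\|^2/t.
\]
Therefore $\lambda+2\re\av{\cA(uu^\top),\av r}\ge-12/t$. Sum over the eigenvectors of a minimizer $X^\star$, weighted by its eigenvalues. As $\Tr X^\star\le1/\lambda$,
\begin{equation}\label{add}
-\lambda\Tr X^\star-2\re\av{\cA(X^\star),\av r}\le\frac{12}{\lambda t}.
\end{equation}

\emph{Convexity.} Put $r^\star=\cA(X^\star)-b$. Add \eqref{rem} and \eqref{add}, and use $2\re\av{r^\star,\av r}\le\|r^\star\|^2+\av{r^\dagger r}$. The result is
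\[
\av H/t\le\|r^\star\|^2+\lambda\Tr X^\star+\frac{44}{\lambda t}\le f^\star+\eps.\qedhere
\]
\end{proof}

\section{Optimality for the nuclear norm}
\subsection{The spectral lemma}
\begin{proof}[Proof of Lemma~\ref{spectral}]
Both quadratic forms in $\psi$ preserve particle number and vanish on the vacuum. So assume that $\psi$ has $k\ge1$ particles, and place $u$ in row register $k+1$. Put $s=s_{k,k+1}$, $F=\varphi(Y_k)$ and $F'=\varphi(Y_{k+1})$.

Telescoping \eqref{hecke} gives
\[
Y_{k+1}^ds-sY_k^d=\frac1t\sum_{j=0}^{d-1}Y_{k+1}^jY_k^{d-1-j}.
\]
Choose a polynomial that agrees with $\varphi$, and has zero derivative, on the spectra of $Y_k$ and $Y_{k+1}$. Then $t(F's-sF)$ is its divided difference evaluated at these two commuting operators. Hence
\[
\|F's-sF\|=\|sF'-Fs\|\le\Lip(\varphi)/t.
\]
As $F$ and $F'$ commute,
\[
\|F'sF'-FsF\|=\|(F's-sF)F'+(sF'-Fs)F\|\le2\|\varphi\|_\infty\Lip(\varphi)/t.
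\]
Write $\chi=\psi\otimes u$. Both $\chi$ and $F'$ are invariant under permutations of the $k$ particles, so
\[
\av{\chi,F'Y_{k+1}F'\chi}=\frac kt\av{\chi,F'sF'\chi}.
\]
The operator $F$ does not act on register $k+1$. The expectation of $s$ in the state $u$ of that register is $uu^\dagger$ on row register $k$. Therefore
\[
\frac kt\av{\chi,FsF\chi}=\|(\langle u|\otimes I)\varphi(Y)z\psi\|^2.
\]
Subtracting the last two identities proves the lemma.
\end{proof}

\subsection{The particle cutoff}
\begin{lemma}\label{tail}
For \eqref{HN}, the $M$-particle component of a unit vector in $\cF_{\le10t}$ has norm at most $2^{-M/2}$.
\end{lemma}
\begin{proof}
Let $T_k$ project onto $N\ge k$, put $\Pi=\Pi_{10t}$, and let $H_k=T_kHT_k$ act on the range of $T_k$. On the $k$-particle sector $Y_j\preceq k/t$. Since $w$ is nonincreasing, $h\succeq\nu\sqrt{kt}$ there whenever $k\ge t$. Thus $H_k\succeq40t$ for $M/2\le k\le M$. Also $H_k\succeq tT_kr^\dagger rT_k$, so
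\[
\|H_k^{-1}tT_kr^\dagger\|\le\sqrt t\,\|H_k^{-1/2}\|\le40^{-1/2}.
\]
Since $h$ preserves particle number and $z$ lowers it by one,
\[
T_kH(I-T_k)=-tT_kr^\dagger b\,(T_{k-1}-T_k).
\]
Multiply the identity $H_kT_k\Pi=T_k\Pi H\Pi-T_kH(I-T_k)\Pi$ by $H_k^{-1}$. This gives
\[
\|T_k\Pi\|\le\tfrac14\|T_k\Pi\|+40^{-1/2}\|T_{k-1}\Pi\|.
\]
Hence $\|T_k\Pi\|\le\frac12\|T_{k-1}\Pi\|$. Iterate up to $k=M$.
\end{proof}

\subsection{Proof of Theorem~\ref{optN}}
Set
\[
\eta=\eps/16,\qquad\tau=\lambda\eta^2/4,\qquad\mu=\tau\eta,\qquad
\varphi(x)=\sqrt{w(x)}\,\min\{1,\max(x,0)/\mu^2\}.
\]
For all real $x$,
\begin{equation}\label{scalar}
xw(x)^2\le\nu^2,\qquad\varphi(x)^2\le w(x),\qquad\nu^2/w(x)\le\nu\mu+x\varphi(x)^2.
\end{equation}
Let $e$ be the larger of the errors in Lemma~\ref{spectral} for $w$ and for $\varphi$. Then $e\le\poly(1/\lambda,1/\eps)/t$. Take $t$ large enough that $e\le\min(\lambda\mu/2,\ \eps\lambda^2/8)$.

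\emph{Step 1: stability gives a variational inequality.} Let $g=\bA^\top r+w(Y)z$. The canonical commutation relations and \eqref{comm} give $zH-Hz=g$ on $N<M$. On $N=M$, the cutoff drops the term of $H$ that creates a particle in the mode $\bA^\top b$. That term has norm at most $\sqrt{t(M+1)}$, so it changes the identity by an operator of norm at most $M+1$.

Let $Z^\star$ be a minimizer and put $L=z-\vecop Z^\star$. Then $\|L\|\le\kappa:=\sqrt{M/t}+1/\lambda$, and
\[
\av{L\psi,(LH-HL)\psi}=\av{L\psi,L(H-E)\psi}-\av{L\psi,(H-E)L\psi}.
\]
Use $H-E\succeq-10t\Pi_E$, stability and Lemma~\ref{tail} to obtain
\[
\re\av{L^\dagger g}\le\kappa^2\delta+10t(1+\lambda^{-2})\delta^2+\kappa(M+1)2^{-M/2}.
\]
Polynomial choices of $t$, and then of $1/\delta$, make this at most $\eps/8$. With $r^\star=\cA(Z^\star)-b$, we have $\bA L=r-r^\star$ and $2\re\av{(r-r^\star)^\dagger r}\ge\av{r^\dagger r}-\|r^\star\|^2$. Hence
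\begin{equation}\label{vi}
\av{\widehat f}\le\|r^\star\|^2+2\re\av{\vecop Z^\star,\av{w(Y)z}}+\eps/4.
\end{equation}

\emph{Step 2: the mean gradient has small operator norm.} By Lemma~\ref{spectral} and \eqref{scalar}, for unit vectors $u,v$,
\[
|\av{u\otimes v\otimes\psi,w(Y)z\psi}|\le\|(\langle u|\otimes I)w(Y)z\psi\|\le\sqrt{\nu^2+e}\le\nu+e/\lambda.
\]
Apply this to the singular value decomposition of $Z^\star$. Since $\|Z^\star\|_*\le1/\lambda$, inequality \eqref{vi} yields
\begin{equation}\label{upper}
\av{\widehat f}\le f^\star+2e/\lambda^2+\eps/4\le f^\star+\eps/2\le2.
\end{equation}

\emph{Step 3: the penalty controls the mean matrix.} Let $G$ be a complex matrix with $\|G\|\le1$, singular values $g_l$ and left singular vectors $u_l$. Cauchy--Schwarz gives
\[
2\nu\re\av{\vecop G\otimes\psi,z\psi}\le\av{z\psi,w(Y)z\psi}+\nu^2\av{\vecop G\otimes\psi,w(Y)^{-1}(\vecop G\otimes\psi)}.
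\]
Since $Y$ does not act on the column register, the last term equals
\[
\sum_lg_l^2\av{u_l\otimes\psi,\nu^2w(Y)^{-1}(u_l\otimes\psi)}.
\]
By \eqref{scalar} and Lemma~\ref{spectral}, this is at most
\[
(\nu\mu+e)\|G\|_F^2+\sum_lg_l^2\|(\langle u_l|\otimes I)\varphi(Y)z\psi\|^2
\le\lambda\mu\|G\|_F^2+\av{z\psi,w(Y)z\psi}.
\]
Define the complex matrix $Z_0$ by $\vecop Z_0=\av z$. Taking expectations gives
\begin{equation}\label{sound}
\lambda\re\av{G,Z_0}-\lambda\mu\|G\|_F^2\le2\av{z^\dagger w(Y)z}.
\end{equation}

\emph{Step 4: discard the small singular values.} Split $Z_0=Z_1+Z_2$, where $Z_1$ contains the singular values that are at least $\tau$. Let $G$ have the singular vectors of $Z_0$, with each singular value $\sigma$ replaced by $\min(1,\sigma/\tau)$. Then
\[
\Theta:=\av{G,Z_0}=\|Z_1\|_*+\|Z_2\|_F^2/\tau,\qquad\|G\|_F^2\le\Theta/\tau.
\]
By \eqref{sound} and \eqref{upper},
\[
\|\av r\|^2+(1-\eta)\lambda\Theta\le\av{\widehat f}\le2.
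\]
Thus $\lambda\Theta\le4$ and $\|Z_2\|_F\le\sqrt{4\tau/\lambda}=\eta$. The matrix $Z'=\re Z_1$ satisfies $\|Z'-\bar Z\|_F\le\eta$ and
\[
f^\star\le f(Z')\le(\|\av r\|+\eta)^2+\lambda\Theta\le\av{\widehat f}+8\eta=\av{\widehat f}+\eps/2.
\]
Together with \eqref{upper}, this proves both assertions.\qed

\section{Complexity analysis}
\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{main}]
Store the particle number $k$ in a counter and the particles in the first $k$ of $M$ registers. Extend all operators by zero outside the encoded space $\cF$.

For \eqref{P}, selecting a particle in uniform superposition block-encodes $r$ with normalization $M/t+1$. Hence $H$ has normalization $t(M/t+1)^2+\lambda M$. Selecting a particle, moving it to the label and shifting the others block-encodes $\sR$ with normalization $\sqrt M$. Preparing a maximally entangled pair block-encodes the insertions with normalization $\sqrt n$. The gradient insertions $\bA^\top r$ have normalization $M/t+1$.

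For \eqref{N}, the projector onto $\mathrm{Sym}^k$ is the average of the particle permutations. It factors as $\prod_{j\le k}j^{-1}(I+\sum_{i<j}(i\,j))$, so it has an efficient block-encoding with normalization one. Thus $z$ has normalization $\sqrt{M/t}$. The operators $Y_j$ and $Y$ have normalization $M/t$. By Jackson's theorem, the Lipschitz function $w$ has a polynomial approximation of error $\zeta'$ on $[-M/t,M/t]$ with degree $\poly(1/\lambda,1/\eps,1/\zeta')$. Proposition~\ref{qsvt} then block-encodes $H$ and $\widehat f$. The algorithm makes polynomially many calls to them, so an inverse polynomial $\zeta'$ suffices.

Each of these circuits has size $\poly(1/\lambda,1/\eps,\log(nm))$. Apply Lemma~\ref{descent} and Theorems~\ref{optP} and~\ref{optN}, with $\eps/2$ in place of $\eps$. The normalization $\beta$ is polynomial, apart from the single factor $\sqrt n$ in part 1.

The value is estimated from $\av H/t$ or $\av{\widehat f}$. Linear functionals are estimated from
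\[
\av{W,\bar X}=\Bigl\langle\frac1t\sum_{s\le N}W^{(s)}\Bigr\rangle,\qquad
\av{W,\bar Z}=\re\av{(\vecop W)^\dagger z}.
\]
All these operators have polynomial normalization, so Hadamard tests on polynomially many independent runs suffice. The filters $p_x,\theta$ are fixed once for the desired readout accuracy, independently of $W$. Undoing the normalization of the data gives the dependence on $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corsdp}]
Let $\eta=\eps/(3\alpha^2R^2)$. Append the data $A_0=\eta C$ and $b_0=-1$, and solve \eqref{P} with $\lambda=\eta^2$ to accuracy $\eta^2$. Put $\Delta=\av{C,\bar X-X^\star}$ and $d=\|\cA(\bar X)-b\|$. Compare $\bar X$ with $X^\star$, using $|\av{C,X^\star}|\le\alpha R$, to get
\[
2\eta\Delta+d^2\le\eta^2(\alpha^2R^2+R+1)\le3\alpha^2R^2\eta^2.
\]
Dual feasibility and the zero duality gap give $\Delta\ge\av{y^\star,\cA(\bar X)-b}\ge-Rd$. Solving the resulting quadratic inequality gives $d\le3\alpha R\eta\le\eps$. Hence $-3\alpha R^2\eta\le\Delta\le\frac32\alpha^2R^2\eta$, and $|\Delta|\le\eps$.
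\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{lower}]
Take $\lambda=1/2$ throughout.

1. Let $m=1$, $b=1$, and let $A_1$ be either zero or $e_je_j^\top$ for an unknown $j$. The optimal values are $1$ and $7/16$. A search oracle gives column access with a constant number of queries, so the search lower bound~\cite{BBBV} applies.

2. Let $\cA(X)=\vecop X$ on symmetric matrices, so that $\bA=(I+\mathrm{SWAP})/2$. Let $b=\pm v\otimes v$, with $v$ uniform in $\{\pm n^{-1/2}\}^n$. The optimal value is $7/16$ for the plus sign and $1$ for the minus sign. Adjoin a basis vector $\varnothing$ and put $\phi_\pm=(\varnothing\mp v\otimes v)/\sqrt2$. The reflection $I-2\phi_\pm\phi_\pm^\top$ maps $\varnothing$ to $b$, so it is a valid oracle.

A controlled reflection about a state can be simulated to error $\zeta$ from $\mathcal O(1/\zeta)$ copies~\cite{LMR,Kimmel}. A $q$-query solver therefore determines the sign, with constant bias, from $k=\mathcal O(q^2)$ copies of $\phi_\pm$.

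We use the distinct-index argument familiar from binary phase states~\cite{BSh}. Let $P$ project onto the basis strings in which all of the at most $2k$ indices are distinct. A union bound gives $\|(I-P)\phi_\pm^{\otimes k}\|^2\le2k^2/n$. After averaging over $v$, the density matrix entry between two such strings vanishes unless they contain the same indices. In that case they have equally many registers different from $\varnothing$, and the sign cancels. The two averaged states thus have the same compression to the range of $P$. Their trace distance is $\mathcal O(k/\sqrt n)$, which forces $q=\Omega(n^{1/4})$.

3. Membership follows from Theorem~\ref{main}. For hardness, let $U$ be a real quantum circuit and put $v=Ue_1$. Estimating $|\av{e_1,v}|$ to a small constant error is BQP-hard. Take $m=1$, $b=1$ and $A_1=(vv^\top+e_1e_1^\top)/2$. Both forms of access use $U$ a constant number of times. For both \eqref{P} and \eqref{N},
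\[
f^\star=\frac1{2a}-\frac1{16a^2},\qquad a=\|A_1\|=\frac{1+|\av{e_1,v}|}{2}.
\]
The derivative in $a$ is at most $-1/4$ on $[1/2,1]$. A constant-error estimate of $f^\star$ therefore gives one of $|\av{e_1,v}|$.
\end{proof}

\end{document}
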